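# Which Partial Correlations Must Vanish When a Causal Process Is Discrete?

Claude

*Autonomous unpublished manuscript*

## Summary

The usual rule for reading zero partial correlations off a directed acyclic graph presupposes linear relations, and it fails for discrete variables. We find the rule that replaces it when the variables take finitely many values and the conditional probability tables are unrestricted. A partial correlation vanishes for all tables if and only if a separation holds in a second graph, which can be built in polynomial time. This graph has the same ancestral relations as the generating graph, but it may have extra arrows and bi-directed edges. For almost all tables, a linear analysis of the population covariance matrix may therefore report direct effects and hidden variables that do not exist. Yet if it allows for hidden variables, the ancestral relations it deduces from the zeros are correct. We also derive the covariance and concentration graphs of such a process.

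## 1 Introduction

Pearl and Wermuth [9] asked when a **covariance graph** $G_{cov}$ or a **concentration graph** $G_{con}$ could have been generated by a directed acyclic graph, or **dag**. These graphs record the nonzero entries of a covariance matrix and of its inverse. In their setting a dag generates the covariance graph that joins nodes with a common ancestor. Its concentration graph is its **moral graph**, in which every node forms a complete set with its parents. We call this *linear generation*.

They note that linear summaries can also be of interest for ordinal and dichotomous variables, and they name nonlinearity as one reason why an observed pattern might fit no dag. This raises a question. If discrete data do come from a dag, which linear independencies will they show?

The criterion of d-separation does not give the answer. Let $a$ and $b$ be independent fair coins, and let $v$ and $w$ be independently corrupted copies of their sum modulo 2. Then $v$ and $w$ are independent given $a,b$. But they are correlated, and neither is correlated with $a$ or $b$, so $\rho_{vw.ab}\neq0$.

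We consider four problems for a dag on discrete variables with unrestricted tables:

(i) Which partial correlations, of any order, must vanish?

(ii) Which causal conclusions drawn from these zeros are correct?

(iii) When do two dags imply the same zeros?

(iv) Which association graphs does the dag generate, and which results of [9] carry over?

Theorems 1 to 3 settle the first three problems, and Theorems 4 and 5 address the fourth. Proofs are in the Appendix.

Earlier work gives sufficient conditions for (i). A conditional independence yields a zero partial correlation when the conditional means are linear [2], as they are given one dichotomous variable. Danks and Glymour [3] obtained product rules for correlations in binary networks, and Wermuth, Marchetti and Cox [13] studied linear systems of symmetric binary variables. The closest result is that of Loh and Wainwright [6]. They showed that the inverse covariance matrix of the indicators in a discrete Markov field respects the graph when the graph has a junction tree with single-node separators. Our criterion is necessary as well as sufficient, covers every conditioning set, and finds zero concentrations even where the moral graph has no cut node.

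The graph in our criterion has a predecessor in work on learning from low-order independence tests [4, 12, 14]. When all variables are dichotomous it is Kocaoglu's *1-closure* [4], introduced to encode the d-separations given at most one node. What is new here is that its separations of *all* orders are exactly the implied zero partial correlations.

## 2 Main Results

Let $D$ be a dag on a node set $V$. Each variable $Y_v$ takes values in a fixed finite set of at least two real numbers, and $v$ is **dichotomous** if there are exactly two. Write $pa(v)$ for the parents of $v$, and $an(A)$ for $A$ together with its ancestors. A set $W$ is *ancestral* if $an(W)=W$. Write $M(A)$ for the moral graph of the dag induced on $an(A)$.

**Definition 1** (*imply*) *A distribution of $D$ is a product $\prod_v P(y_v\mid y_{pa(v)})$ of positive but otherwise unrestricted tables. For distinct $i,j$ and $C\subseteq V\setminus\{i,j\}$, the dag implies $\rho_{ij.C}=0$ if this holds in every distribution of $D$.*

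"Almost all" will refer to Lebesgue measure on the tables.

**Definition 2** (*tied nodes*) *Distinct nodes $i,j$ are tied if they are connected in $M(i,j)$ and remain connected after the removal of any one dichotomous node other than $i,j$.*

Equivalently, neither the empty set nor a single dichotomous node d-separates them [5].

**Definition 3** (*linear image*) *The linear image $D^*$ has one edge for each tied pair. It is $i\to j$ if $i$ is an ancestor of $j$ in $D$, and $i\leftrightarrow j$ if neither is an ancestor of the other.*

For $p$ nodes, $D^*$ is found with $O(p^3)$ d-separation tests. It contains $D$ and has the same ancestral relations, so it is an ancestral graph in the sense of Richardson and Spirtes [10]. If no variable is dichotomous, it has the edges of $G_{cov}$ and carries all arrowheads of the sink orientation of [9].

**Definition 4** (*augmented graph and m-separation*) *Let $W$ be ancestral. A district of $W$ is a connected component of the bi-directed edges of $D^*$ within $W$, possibly a single node. The augmented graph $M^*(W)$ is the union, over these districts $T$, of the complete graphs on $T\cup pa^*(T)$, where $pa^*$ denotes parents in $D^*$. A set $C$ m-separates $i$ from $j$ if it separates them in $M^*(an(\{i,j\}\cup C))$.*

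This is equivalent to the usual path definition of m-separation [10, Theorem 3.18].

**Theorem 1** *$D$ implies $\rho_{ij.C}=0$ if and only if $C$ m-separates $i$ from $j$ in $D^*$. In almost all distributions of $D$, no other partial correlation vanishes.*

Any two nonadjacent nodes of a dag are d-separated by some set. Hence d-separation describes the implied zeros correctly if and only if $D^*=D$.

**Example 1** Let $D$ consist of $s\to a\to t$ and $s\to b\to t$, with all variables dichotomous. Then $s$ and $t$ are tied, and $D^*$ has the extra arrow $s\to t$. The zero $\rho_{ab.s}=0$ is implied, while $\rho_{st.ab}=0$ is not.

**Example 2** Take six dichotomous variables with
$$a\to u\leftarrow b,\qquad b\to v\leftarrow c,\qquad c\to w\leftarrow a .$$
Here $D^*=D$. All six missing edges of the moral graph are zero concentrations, whatever interactions the tables contain, although that graph has no cut node.

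**Remark** Suppose that each variable is instead coded by the indicators of all but one of its levels. Theorem 1 then holds for the vanishing of whole blocks of partial covariances, with every node counted as dichotomous in Definition 2.

For problem (ii) we allow some variables to be hidden. An ancestral graph is *maximal* if every nonadjacent pair is m-separated by some set.

**Theorem 2** *Let $O\subseteq V$ be the observed nodes. There is a maximal ancestral graph on $O$, with directed and bi-directed edges, whose m-separations are exactly the zero partial correlations within $O$ in almost all distributions of $D$. An edge between $u$ and $v$ in this graph has a tail at $u$ if and only if $u$ is an ancestor of $v$ in $D$.*

The FCI algorithm returns the tails and arrowheads shared by all maximal ancestral graphs with the given separations [15]. So if it is run on the population partial correlations of a discrete process, every tail and arrowhead it returns is correct, for almost all tables.

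The answer to (iii) is that the zeros of higher order carry no additional information about the dag.

**Theorem 3** *Two dags on the same variables imply the same zero partial correlations if and only if they have the same d-separations given the empty set and given single dichotomous nodes.*

For dichotomous variables this also follows from Theorem 1 and the equivalence theorem of [4].

We come to (iv). A dag **generates** an association graph if the missing edges are exactly the corresponding zeros implied in the sense of Definition 1. As in [9], it **coincides** with the graph if it also has the same edges.

**Theorem 4** *The covariance graph generated by $D$ joins exactly the pairs with a common ancestor. The concentration graph generated by $D$ is $M^*(V)$, and this is the moral graph of some dag on $V$.*

Thus each of the two graphs, taken alone, has a linear causal explanation. Taken together they need not have one.

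**Example 3** Let $a,b,s,t$ have no parents, and let $pa(v)=\{a,s,t\}$ and $pa(w)=\{b,s,t\}$. Then $D^*$ adds the edge $v\leftrightarrow w$, although nothing is hidden, and $G_{con}$ is complete. In $G_{cov}$ the nodes $a,b$ are nonadjacent and have no common neighbor. In a dag with this covariance graph they can be neither adjacent nor parents of a common child. So no dag on these six nodes generates both graphs linearly.

Under linear generation, every chordal concentration graph coincides with a dag, and hidden nodes yield no new concentration graphs [9, Theorems 4 and 6]. Neither statement carries over.

**Theorem 5** *Let all variables, including hidden ones, be dichotomous.*

*(a) A concentration graph coincides with a dag if and only if each of its 2-connected components is complete.*

*(b) A concentration graph with at least four nodes and exactly one missing edge is generated by no dag, even with hidden nodes.*

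*(c) Let $F$ be the complete graph on $a,b,v,w$ with a fifth node $x$ joined to $a$ and $b$. As a concentration graph, $F$ is generated by a dag with one hidden node, but by no dag without hidden nodes.*

## 3 Conclusions

As far as its zero partial correlations go, a discrete recursive process with generic tables behaves exactly like a linear system with correlated errors. That system keeps the ancestral relations of the process. Its arrows need not be direct effects, and its correlated errors need not come from hidden causes.

This sharpens one of the diagnoses offered in [9]. Suppose a single association graph fits no dag linearly. A discrete recursive process on the same variables, however nonlinear, can then produce it only through accidental zeros. A disagreement between the two graphs, by contrast, can persist under changes of the tables.

These are statements about population correlations. For restricted tables, such as logistic regressions without interactions, the zeros of Theorem 1 still hold, but we have not shown that they are the only ones. We also leave open the complexity of deciding whether a given concentration graph is generated by a dag on dichotomous variables.

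## Appendix: Proofs

Write $\sigma_{ij.C}$ for the partial covariance. Positive tables give a nonsingular covariance matrix $\Sigma$, and
$$\sigma_{ij.C}=\det\Sigma_{iC,jC}\,/\det\Sigma_{C,C}.$$
The numerator is a polynomial in the tables. As in Meek's argument for faithfulness [7], it vanishes either identically or on a null set. This proves the second sentence of Theorem 1. It also shows that a product of partial covariances vanishes identically only if a factor does, and that tables with zero entries may be used to show that the numerator is a nonzero polynomial.

We use freely that separation in the moral graph of an ancestral set implies conditional independence [5]. All regressions are linear least squares regressions with an intercept.

### A.1 Separation implies a zero

**Lemma 1** *Let $Y_A$ and $Y_{A'}$ be independent given a dichotomous $Y_k$. Let $f$ be a function of $(Y_A,Y_k)$ and $g$ a function of $(Y_{A'},Y_k)$. If $f$ is uncorrelated with $Y_k$, it is uncorrelated with $g$.*

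*Proof.* The conditional mean $E(f\mid Y_k)$ is linear in $Y_k$ and uncorrelated with it, hence constant. By conditional independence, $\mathrm{cov}(f,g)=\mathrm{cov}(E(f\mid Y_k),E(g\mid Y_k))=0$. ∎

**Lemma 2** *Let $e_v$ be the residual in the regression of $Y_v$ on all its proper ancestors. The coefficient of $Y_u$ in this regression is zero unless $u\to v$ in $D^*$. For $v\ne w$, $\mathrm{cov}(e_v,e_w)=0$ unless $v\leftrightarrow w$ in $D^*$.*

*Proof.* Let $u$ be a proper ancestor of $v$ that is not tied to it. Some dichotomous $k$ separates them in $M(v)$. Let $A$ be the component of $v$ in $M(v)-k$, and let $A'\ni u$ be the union of the other components. Regress $Y_v$ on the other variables of $A\cup\{k\}$. By Lemma 1 the residual is also uncorrelated with every variable in $A'$. So it equals $e_v$, and the coefficient of $Y_u$ is zero.

If $w$ is a proper ancestor of $v$, then $e_w$ is linear in proper ancestors of $v$, and so is uncorrelated with $e_v$. Now let neither node be an ancestor of the other, and suppose they are not tied. If they are disconnected in $M(v,w)$, their residuals are independent.

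Otherwise a dichotomous $k$ separates them in $M(v,w)$, and by symmetry we may take $k\in an(v)$. Let $A$ and $A'$ be the components of $v$ and $w$ in $M(v,w)-k$. An ancestor $u$ of $v$ outside $A\cup\{k\}$ is not tied to $v$, since $M(u,v)$ is a subgraph of $M(v,w)$. By the first part, $e_v$ is a function of $(Y_A,Y_k)$. Likewise $e_w$ is a function of $(Y_{A'},Y_k)$. Since $e_v$ is uncorrelated with its ancestor $Y_k$, Lemma 1 applies. ∎

*Proof of Theorem 1, "if".* Let $W=an(\{i,j\}\cup C)$. Let $\Phi$ be the matrix of regression coefficients and $\Omega$ the covariance matrix of the residuals, both on $W$. Then
$$\Sigma_{W,W}^{-1}=(I-\Phi)^T\Omega^{-1}(I-\Phi).$$
By Lemma 2, $\Omega$ and hence $\Omega^{-1}$ are block diagonal over the districts of $W$. The rows of $I-\Phi$ indexed by a district $T$ vanish outside $T\cup pa^*(T)$. So $\Sigma_{W,W}^{-1}$ is zero at every missing edge of $M^*(W)$.

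Delete its rows and columns in $C$. If $C$ m-separates $i$ from $j$, what remains is block diagonal with $i$ and $j$ in different blocks. Its inverse is the matrix of partial covariances given $C$, so $\sigma_{ij.C}=0$. ∎

### A.2 A zero implies separation

**Lemma 3** *Let an ancestral set $W$ be partitioned into $A,K,A'$, where $K$ is empty or consists of one dichotomous node. If no edge of $M(W)$ joins $A$ to $A'$, then no edge of $M^*(W)$ does.*

*Proof.* No node of $A$ is tied to a node of $A'$, so $D^*$ has no edge between the two sides. This settles the case $K=\emptyset$.

Let $K=\{k\}$. The parents of $k$ are mutually adjacent in $M(W)$, so they lie on one side, say $A'$. All proper ancestors of $k$ then lie in $A'$. If $u\in A$ is not a descendant of $k$, then $an(u)\subseteq A$ is disjoint from $an(k)$, and $u$ is not tied to $k$. Hence every edge of $D^*$ between $k$ and $A$ is an arrow out of $k$. Each set $T\cup pa^*(T)$ therefore lies within $A\cup K$ or within $A'\cup K$. ∎

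The next lemma is the main step. It rules out cancellation by finding a monomial that occurs in a determinant with one sign only.

**Lemma 4** *Let $C\subseteq an(i,j)\setminus\{i,j\}$. Suppose that $i$ and $j$ are connected in $M(i,j)$ and that no single dichotomous member of $C$ separates them there. Then $D$ does not imply $\rho_{ij.C}=0$.*

*Proof.* We may assume $V=an(i,j)$. Then $M=M(V)$ is connected. Let $B$ be the set of dichotomous members of $C$.

*Step 1: a family of distributions.* Define variables $X_v\in\{0,1\}$ by
$$P(X_v=1\mid X_{pa(v)})=\alpha_v+\beta_v\prod_{u\in pa(v)}X_u ,$$
where $\alpha_v,\beta_v>0$, $\alpha_v+\beta_v<1$, and an empty product is 1. Put $m(A)=E\prod_{v\in A}X_v$. Order the nodes with parents before children. If $v$ is the last member of $A$, then, since $X_u^2=X_u$,
$$m(A)=\alpha_v\,m(A\setminus v)+\beta_v\,m\big((A\setminus v)\cup pa(v)\big).$$
By induction, $m(A)$ is a polynomial with nonnegative coefficients. Each of its monomials has exactly one factor, $\alpha_v$ or $\beta_v$, for each $v$ in some set, which we call its *support*. The support contains $A$, and it contains $pa(v)$ whenever $\beta_v$ occurs.

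*Step 2: a determinant.* Add a symbol $0$ with $X_0=1$. Let $N$ be the matrix with entries $E(X_rX_s)$, rows indexed by $(i,B,0)$ and columns by $(j,B,0)$. Then $\det N$ is a positive multiple of the partial covariance of $X_i,X_j$ given $X_B$. We claim that
$$\mu=\prod_{v\in V}\beta_v\prod_{c\in B}\alpha_c$$
has a positive coefficient in $\det N$. It occurs in the product of the diagonal entries: take $\prod_v\beta_v$ from $m(\{i,j\})$ and $\alpha_c$ from each $m(\{c\})$. It remains to show that no other permutation produces it.

Suppose $\mu$ arises from a bijection $\pi$ of rows to columns, with one monomial chosen from each entry $(r,\pi(r))$. Let $S_r$ be the support of that monomial, so that $S_r\supseteq\{r,\pi(r)\}\setminus\{0\}$. Comparison with $\mu$ gives two facts:

1. Each node of $B$ lies in exactly two supports, and each other node in exactly one.
2. Both ends of each edge of $M$ lie in a common support, because every $\beta_v$ occurs.

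Form a multigraph $\Gamma$ on the rows, with one edge for each $c\in B$, joining the two rows whose supports contain $c$. By these two facts, a path in $M$ from $u$ to $u'$ gives a walk in $\Gamma$ from any row whose support contains $u$ to any row whose support contains $u'$. The walk uses only edges labelled by nodes of the path.

Since $M$ is connected, the rows with nonempty support are connected in $\Gamma$. As $\Gamma$ has $|B|$ edges, there are at most $|B|+1$ such rows. They include $i$ and every member of $B$. Therefore $S_0=\emptyset$, so $\pi(0)=0$, and $\Gamma$ is a tree on $\{i\}\cup B$.

Suppose $j\in S_r$ with $r\neq i$, and let $c$ label an edge on the path from $i$ to $r$ in this tree. Every path from $i$ to $j$ in $M$ must then pass through $c$, contrary to the hypothesis. So $j$ lies only in $S_i$, and $\pi(i)=j$.

Thus $\pi$ permutes $B$. If $\pi(c)\ne c$, the edge labelled $\pi(c)$ joins the rows $c$ and $\pi(c)$. A nontrivial cycle of $\pi$ would therefore give a cycle or a double edge in the tree. Hence $\pi$ is the diagonal bijection, and the claim follows. Fix parameter values with $\det N\neq0$.

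*Step 3: the given levels.* For $v\notin C\setminus B$, let $Y_v$ take one of two fixed levels according to the value of $X_v$. For $v\in C\setminus B$, choose three levels $y^-<y^0<y^+$. Put $Y_v=y^0$ when $X_v=0$. When $X_v=1$, draw $Y_v$ from $\{y^-,y^+\}$ with mean $y^0$, independently of everything else.

Each $X_v$ is a function of $Y_v$, so the distribution of $Y$ factorizes over $D$. For $v\in C\setminus B$, the variable $Y_v$ has positive variance and has conditional mean $y^0$ given all the others. It is therefore uncorrelated with them. Consequently $\det\Sigma_{iC,jC}$ is a nonzero multiple of $\det N$. ∎

*Proof of Theorem 1, "only if".* We use induction on $|C|$, for all pairs at once. Suppose $\sigma_{ij.C}$ vanishes identically.

First let $C\subseteq an(i,j)$, which includes the case $C=\emptyset$. By Lemma 4, $i$ and $j$ are separated in $M(i,j)$ by the empty set or by one dichotomous member of $C$. By Lemma 3 the same holds in $M^*(an(i,j))$. So $C$ m-separates them.

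Otherwise, let $z$ be the last member of $C\setminus an(i,j)$, and put $C'=C\setminus z$. Then $z$ is not an ancestor of any node in $\{i,j\}\cup C'$. Replace its table by one that ignores its parents. This leaves the distribution of $(Y_i,Y_j,Y_{C'})$ unchanged and makes $Y_z$ independent of these variables. So $\sigma_{ij.C'}$ vanishes identically too. By the identity
$$\sigma_{ij.C}=\sigma_{ij.C'}-\sigma_{iz.C'}\,\sigma_{jz.C'}/\sigma_{zz.C'},\tag{1}$$
one of $\sigma_{iz.C'}$ and $\sigma_{jz.C'}$ vanishes identically, say the first.

By induction, $C'$ m-separates $i$ from both $j$ and $z$. The composition and weak union properties of m-separation [11] give, in turn, that $C'$ separates $i$ from $\{j,z\}$ and that $C'\cup\{z\}$ separates $i$ from $j$. ∎

*Proof of the Remark.* Every function of $Y_k$ is linear in its indicators. So Lemma 1 holds for every $k$, and Section A.1 applies with blocks in place of entries.

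Conversely, if m-separation fails, Theorem 1 supplies variables $X_v\in\{0,1\}$ with $\sigma_{ij.C}\ne0$. Map $X_v=0$ to one level of $Y_v$. Split $X_v=1$ among the other levels $l$ by independent draws with positive probabilities $q_l$. The indicators are spanned by the constant, $X_v$, and the contrasts $1\{Y_v=l\}-q_lX_v$. These contrasts are uncorrelated with all the $X_u$ and with the contrasts of other nodes. The partial covariance of $X_i$ and $X_j$ is therefore unchanged. ∎

### A.3 The remaining theorems

*Proof of Theorem 2.* Join two nodes of $O$ if no subset of the remaining nodes of $O$ m-separates them in $D^*$. Orient the edge as in Definition 3. By [10, Theorem 4.18], this gives an ancestral graph whose m-separations are those of $D^*$ within $O$, and it is then maximal by construction. Since $D^*$ and $D$ have the same ancestral relations, Theorem 1 completes the proof. ∎

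*Proof of Theorem 3.* A d-connecting path in $D$ is m-connecting in $D^*$, so every implied zero is a d-separation. The converse holds when the conditioning set is empty, and by Lemma 1 when it is one dichotomous node. The implied zeros therefore determine these d-separations.

Now suppose two dags share these d-separations. Their linear images have the same adjacencies, and by Theorem 1 each nonadjacent pair has an m-separating set common to both. In particular both are maximal. Two maximal ancestral graphs with the same adjacencies have the same m-separations if they agree on colliders in unshielded triples and on common discriminating paths [1]. In either configuration, the node in question belongs to every set separating the endpoints if it is a noncollider, and to none if it is a collider [1]. The common separating sets thus force agreement, and Theorem 1 applies. ∎

*Proof of Theorem 4.* Nodes with no common ancestor are independent. For the other pairs, use Lemma 4 with $C=\emptyset$. The formula $G_{con}=M^*(V)$ is Theorem 1 with $C=V\setminus\{i,j\}$.

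Number the nodes with parents first. Let $W_t=\{1,\dots,t\}$, and let $T_t$ be the district of $t$ in $W_t$. Passing from $W_{t-1}$ to $W_t$ merges some districts with $t$ and leaves the others unchanged. So $M^*(W_t)$ is the union of $M^*(W_{t-1})$ and the complete graph on $Q_t=T_t\cup pa^*(T_t)$. Hence $M^*(V)$ is the moral graph of the dag in which $t$ has parents $Q_t\setminus t$. ∎

*Proof of Theorem 5.* (a) The graphs whose 2-connected components are complete are exactly the chordal graphs with no induced diamond, that is, no four nodes spanning exactly five edges [8].

Given such a graph $G$, orient it acyclically so that every parent set is complete. Its moral graph is $G$, in which any two nonadjacent nodes are separated by at most one node. So $D^*=D$ and $M^*(V)=G$.

Conversely, let $D$ coincide with $G$. Since $M^*(V)$ contains the moral graph, every parent set is complete, and $G$ is chordal. Suppose nonadjacent nodes $v,w$ have two common neighbors. Neither neighbor is a child of both, so both lie in $an(v,w)$. Then $v$ and $w$ are tied, and hence adjacent in $M^*(V)=G$, a contradiction. So $G$ has no induced diamond.

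(b) Let $ij$ be the missing edge and $C$ the other observed nodes, so that $|C|\ge2$. There is a $z\in C$ such that $\sigma_{ij.C'}$ vanishes identically for $C'=C\setminus z$. If $C\not\subseteq an(i,j)$, this was shown in the proof of Theorem 1. Otherwise Lemma 4 gives a set $K\subseteq C$ with $|K|\le1$ separating $i$ from $j$ in $M(i,j)$, and by Lemma 3 any $z\in C\setminus K$ will do.

By (1), we may suppose that $\sigma_{iz.C'}$ vanishes identically. Together with $\sigma_{ij.C'}=0$ this gives $\sigma_{iz.C'\cup\{j\}}=0$, a second missing edge.

(c) Take $a\to v\leftarrow h\to w\leftarrow b$ and $a\to x\leftarrow b$, with $h$ hidden. Every nonadjacent pair is d-separated by at most one node, so $D^*=D$. The augmented graph consists of the triangles $ahv$, $bhw$ and $abx$. Two observed nodes are inseparable given the other three exactly when they are adjacent in it or are both neighbors of $h$. This gives $F$.

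Now suppose a dag on the five nodes generates $F$. Since $F$ is 2-connected, so is $M(V)$, by Lemma 3. Neither $v$ nor $w$ is tied to $x$. Hence $an(v,x)\neq V$ and $an(w,x)\ne V$.

A childless node lies in only one set $T\cup pa^*(T)$, so its neighbors in $F$ are mutually adjacent. The childless nodes are therefore among $v,w,x$. Their ancestors, themselves included, make up $V$, so both $v$ and $w$ are childless. Being adjacent in $F$, they share a district, and so each is an end of a bi-directed edge.

An end $u$ of an edge $u\leftrightarrow u'$ has at least two parents in $D$, because its parents are its only neighbors in $M(u,u')$. Thus $pa(v)=pa(w)=\{a,b\}$. As $x$ is not tied to $v$, it has at most one neighbor in $M(v,x)$, and adding $w$ gives it no other. This contradicts the 2-connectedness of $M(V)$. ∎
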